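\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{insight}{Insight}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rel}{rel}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\poly}{poly}
\newcommand{\Rosina}{\textsc{RoSiNa}}
\newcommand{\Figaro}{\textsc{FiGaRo}}

\title{Approximate QR Decomposition, SVD and PCA over Acyclic Queries with Projection and Sum Aggregates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
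\maketitle

\begin{abstract}
This article presents \Rosina, a randomized algorithm that approximates the triangular factor in the QR decomposition of a matrix $\mat A$ defined by an acyclic query with projection and grouping. The rows of $\mat A$ are the distinct answers to the query. Each column is a product of functions of single output attributes, or a \texttt{SUM} or \texttt{COUNT} aggregate, and values may have either sign. Even the number of rows of such a matrix is \#P-hard to compute. \Rosina{} returns a triangular $\mat R$ with $\|\mat R\mat x\|^2=(1\pm\varepsilon)\|\mat A\mat x\|^2$ for all $\mat x$, in time polynomial in the query, the database and $1/\varepsilon$. This yields all singular values to relative error, and near-optimal least squares solutions and principal components, whatever the condition number of $\mat A$.

The algorithm works on any factorized representation, with overlapping unions, in which the rows at a gate depend linearly on the rows at each of its inputs. It extends the approximate counting theorem of Meel and de Colnet from cardinalities to quadratic forms, where cancellation occurs, and to $\ell_p$ norms for each fixed integer $p\ge1$.

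For the aggregates \texttt{MIN}, \texttt{MAX}, \texttt{AVG} and \texttt{COUNT DISTINCT}, no such algorithm exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

The QR decomposition writes a matrix $\mat A$ with $N$ columns as the product of a matrix $\mat Q$ with orthonormal columns and an $N\times N$ upper-triangular matrix $\mat R$. The factor $\mat R$ is small and satisfies $\|\mat R\mat x\|=\|\mat A\mat x\|$ for every vector $\mat x$. It therefore determines the singular values of $\mat A$, its principal components, and the solution of every least squares problem over its columns.

Olteanu, Vortmeier and \v{Z}ivanovi\'c~\cite{figaro} showed how to obtain $\mat R$ without constructing $\mat A$ when $\mat A$ is the output of an acyclic join. Their algorithm \Figaro{} treats the join as a disjoint union of Cartesian products and applies Givens rotations to the parts. Disjointness is essential here. If two sets of rows are reduced separately and then stacked, any row that they share is counted twice.

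Queries that build training data often do more than join. They eliminate duplicates, take unions, and aggregate by groups. A typical dataset has one row for each pair of a customer and a product that are linked by some store, with the total sales over these stores as a feature. One row then stands for many join tuples, and the unions overlap. When the query is part of the input, counting the rows is \#P-hard even for acyclic queries~\cite{ps}, so an efficient exact algorithm is not to be expected.

The rows can be counted approximately and sampled almost uniformly~\cite{acjr,mdc}. This does not suffice for linear algebra. Small singular values and regression residuals arise by cancellation, and they may depend on an exponentially small fraction of the rows. {\em Our goal is an upper-triangular matrix $\mat R$ such that
\begin{equation}\label{eq:goal}
(1-\varepsilon)\|\mat A\mat x\|^2\le\|\mat R\mat x\|^2\le(1+\varepsilon)\|\mat A\mat x\|^2\qquad\text{for all }\mat x.
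\end{equation}}
We call such a matrix an \emph{$\varepsilon$-factor} of $\mat A$.

This article presents \Rosina, short for {\bf Ro}w {\bf S}ampling {\bf i}n {\bf N}ondeterministic f{\bf a}ctorizations. It has the following properties.
\begin{enumerate}
\item Let the rows of $\mat A$ be the distinct answers to an acyclic query with arbitrary output attributes. Let each column be an \emph{attribute column}, which is a product of functions of single output attributes, or an \emph{aggregate column}, which is a sum of products over the group of the answer. \Rosina{} finds an $\varepsilon$-factor with high probability in time polynomial in the query, the database and $1/\varepsilon$. With attribute columns only, it also handles unions of queries, and its operation count is nearly quadratic in the database size (Theorem~\ref{thm:query}).

\item The guarantee does not depend on the condition number. It gives the exact rank of $\mat A$, every singular value to relative error $\varepsilon$, and $(1+O(\varepsilon))$-optimal least squares and principal component analysis (Sec.~\ref{sec:beyond}).

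\item \Rosina{} applies to all circuits of products and overlapping unions whose rows meet a linearity condition (Theorem~\ref{thm:main}). A variant preserves the $\ell_p$ norm for any fixed integer $p\ge1$ (Theorem~\ref{thm:lp}). For instance, it approximates $\sum_w|f(w)|^p$ over the words of a given length in an ambiguous context-free grammar, where $f$ is computed by an automaton with weights of either sign (Corollary~\ref{cor:cfg}).
\end{enumerate}

Sec.~\ref{sec:limits} shows where tractability ends. A single \texttt{MIN}, \texttt{MAX}, \texttt{AVG} or \texttt{COUNT DISTINCT} column makes the problem intractable. Moreover, even in the tractable case it is coNP-hard to decide whether one given entry of $\mat A^\tr\mat A$ is zero. So this matrix can be approximated as a whole, although its entries cannot be approximated to relative error.

The sampling scheme builds on the counting algorithm of Meel and de Colnet~\cite{mdc}, whose theorem is the case of a single constant column. They sample all tuples at a gate with the same probability. We give each tuple its own probability, derived from its leverage score, and prove that these scores control the dependence between samples in all directions $\mat x$ at once. Sec.~\ref{sec:related} says in detail which ideas come from earlier work.

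We proceed as follows. Sec.~\ref{sec:scores} proves the central inequality on leverage scores, and Sec.~\ref{sec:compile} translates queries into circuits. Sec.~\ref{sec:run} analyzes sampling when the scores are known. Sec.~\ref{sec:rosina} removes this assumption.

\subsection{Leverage Scores on an Overlapping Union}

Consider the relations $S_i(Y,X_i)=\{(0,0),(0,1),(1,1)\}$ for $i=1,\dots,n$. We join them and group by $X_1,\dots,X_n$. The value $Y=0$ produces all $2^n$ bit vectors, and $Y=1$ produces the all-ones vector a second time. Let $\mat A$ have the columns $1$ and \texttt{COUNT(*)}. It has one row $(1,2)$, all other rows are $(1,1)$, and
\[
\mat A^\tr\mat A=\begin{bmatrix}2^n&2^n+1\\2^n+1&2^n+3\end{bmatrix}.
\]
Three natural approaches fail. Estimating the entries of this matrix is useless, since a relative change of less than $2^{-n}$ in the last entry makes it singular. A uniform sample of polynomially many rows is very likely to have rank one. Stacking exact factors for $Y=0$ and $Y=1$ doubles $\|\mat A\mat x\|^2$ for $\mat x=(-1,1)^\tr$, and such errors multiply along a deep join tree.

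Suppose instead that we build the branch $Y=0$ one bit at a time and discard most prefixes on the way. Duplicates are resolved in favour of this branch, so it must retain the all-ones prefix. Assign to a prefix $\alpha\in\{0,1\}^j$ the vector $(1,b)$, where $b=1$ if $\alpha$ consists of ones and $b=0$ otherwise. This vector records which values of $Y$ are consistent with $\alpha$. For any fixed suffix, the final row is a linear function of it. In the matrix of these $2^j$ vectors, the all-ones prefix has leverage score $1$, and every other prefix has score $1/(2^j-1)$.

\begin{insight}
A partial answer can be described by a short vector that accounts for all branches. The leverage score of this vector bounds the importance of the partial answer in all its completions. The scores sum to at most the length of the vector.
\end{insight}

In general the scores are hard to compute. We estimate them from samples, which are drawn using the scores of shorter partial answers. A sampled tuple is weighted by the inverse of its actual sampling probability, which is known exactly.

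\begin{insight}
Errors in the scores affect the variance of a sample but not its mean. Scores are therefore needed only up to a constant factor, and their errors do not accumulate.
\end{insight}

\section{The \Rosina{} Algorithm: Setup}\label{sec:setup}

\textbf{Queries.}
A query consists of relations $S_1,\dots,S_r$ and a set $F$ of \emph{output attributes}. A relation that is used several times is copied. Let $J$ be the natural join of the relations. The \emph{answers} are the elements of the set $\pi_F(J)$, and the \emph{group} of an answer $t$ is $J_t=\{j\in J: j[F]=t\}$. We write $M$ for the total number of input tuples and $\ell$ for the length of the query, that is, $r$ plus the sum of the arities. The query is \emph{acyclic} if it has a join tree: a tree on the relations in which those containing any given attribute are connected.\footnote{A cyclic query that comes with a tree decomposition of bounded fractional hypertree width becomes acyclic in polynomial time: materialize the bags~\cite{gm} and attach each relation to a bag that covers it. Some restriction is needed, since emptiness is coNP-hard for arbitrary queries.}

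\textbf{From Queries to Matrices.}
The matrix $\mat A$ has one row per answer and $N$ columns. The entry for an answer $t$ in an \emph{attribute column}, respectively an \emph{aggregate column}, is
\[
\prod_{X\in F}g_X(t[X]),\qquad\text{respectively}\qquad\sum_{j\in J_t}\ \prod_{i=1}^r\psi_i(j[S_i]).
\]
Here $j[S_i]$ is the tuple of $S_i$ that occurs in $j$. The functions $g_X$ and $\psi_i$ are tables of rational numbers, given separately for each column. Attribute columns include the constant $1$, numerical attributes, monomials and one-hot indicators. Aggregate columns include \texttt{COUNT(*)} and the \texttt{SUM} of any product of attributes.

\textbf{Factorized Representations.}
A \emph{circuit} $\C$ is a directed acyclic graph of gates, all reachable from one root. Each gate $v$ has a non-empty schema and represents a non-empty relation $\rel(v)$ over it.
\begin{itemize}
\item A \emph{leaf} represents one tuple.
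\item A \emph{product} has two inputs with disjoint schemas and represents their Cartesian product.
\item A \emph{union} has an ordered list of distinct inputs with the same schema and represents their set union. The inputs may overlap.
\end{itemize}
Different products may split the same schema in different ways. The size $|\C|$ counts gates, edges and the values in the leaves. The \emph{height} of a gate is the length of a longest path from it to a leaf.

A \emph{derivation} of $t\in\rel(v)$ is a tree with root $(v,t)$ whose nodes are pairs $(u,\alpha)$ with $\alpha\in\rel(u)$. If $u$ is a product, the node has two children, given by the inputs of $u$ and the restrictions of $\alpha$ to their schemas. If $u$ is a union, the node has one child $(u',\alpha)$, where $u'$ is an input of $u$. The \emph{canonical} derivation always takes the first input that contains $\alpha$. The gates within a derivation are distinct. Two nodes have disjoint schemas exactly if neither is an ancestor of the other. A set of nodes with pairwise disjoint schemas is an \emph{antichain}. We write $h$ for the largest number of nodes in a derivation. It is at most $|\C|$ and can be computed in one pass.

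\textbf{Input.}
\Rosina{} receives a circuit and a procedure that maps a gate $v$ and a tuple $t\in\rel(v)$ to a row vector $\mat a_v(t)$. These rows form a matrix $\mat A_v$, and $\mat A$ is the matrix at the root. Let $d$ bound the number of columns of every $\mat A_v$. Let $T$ bound the time to write down a tuple and compute its row.

\begin{definition}[Compatible rows]\label{def:compatible}
The rows are \emph{compatible} if both of the following hold.
\begin{enumerate}
\item For each union $v$ and each input $u$ of $v$, there is a matrix $\mat L$ with $\mat a_v(t)=\mat a_u(t)\mat L$ for all $t\in\rel(u)$.
\item For each product $v$ with inputs $u,u'$, taken in either order, and each $t'\in\rel(u')$, there is a matrix $\mat L$ with $\mat a_v(tt')=\mat a_u(t)\mat L$ for all $t\in\rel(u)$.\hfill$\Box$
\end{enumerate}
\end{definition}
The algorithm does not need to know the matrices $\mat L$.

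\textbf{Output.}
A \emph{sample} at $v$ is a function $w:\rel(v)\to\mathbb{Q}_{\ge0}$, stored as the list of its non-zero values. It is an \emph{$\varepsilon$-sample} if for all $\mat x$
\begin{equation}\label{eq:sample}
(1-\varepsilon)\|\mat A_v\mat x\|_p^p\le\sum_tw(t)\,|\mat a_v(t)\mat x|^p\le(1+\varepsilon)\|\mat A_v\mat x\|_p^p .
\end{equation}
We take $p=2$ unless stated otherwise. Lemmas~\ref{lem:replace}, \ref{lem:mean} and~\ref{lem:cov} hold for every $p\ge1$, which is used in Sec.~\ref{sec:lp}. For $p=2$, condition~\eqref{eq:sample} says that the Gram matrix $\mat G(w)=\sum_tw(t)\,\mat a_v(t)^\tr\mat a_v(t)$ lies between $(1\pm\varepsilon)\mat A_v^\tr\mat A_v$ in the positive semidefinite order $\preceq$. \Rosina{} returns an $\varepsilon$-sample at the root, which post-processing turns into an $\varepsilon$-factor. Throughout, $0<\varepsilon\le1/2$.

\section{Scores of Unions and Products}\label{sec:scores}

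The score of a row is the largest share of the norm that it can carry.

\begin{definition}[Score]
The \emph{score} $\lambda_v(t)$ of $t\in\rel(v)$ is the least number $\lambda\ge0$ such that $|\mat a_v(t)\mat x|^p\le\lambda\|\mat A_v\mat x\|_p^p$ for all $\mat x$.\hfill$\Box$
\end{definition}

Scores lie in $[0,1]$, and only zero rows have score zero. For $p=2$ they are the leverage scores $\mat a_v(t)(\mat A_v^\tr\mat A_v)^+\mat a_v(t)^\tr$, where $^+$ denotes the pseudoinverse. They then sum to the rank of $\mat A_v$, which is at most $d$.

The next lemma bounds the joint share of all tuples that can be derived from some given parts. The bound involves only the scores of these parts at their own gates.

\begin{lemma}\label{lem:replace}
Let the rows be compatible. Let $U=\{(u_1,\alpha_1),\dots,(u_k,\alpha_k)\}$ be an antichain, and let $B$ be the set of tuples in $\rel(v)$ that have a derivation containing $U$. Then, for all $\mat x$,
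\[
\sum_{t\in B}|\mat a_v(t)\mat x|^p\le\Big(\prod_{i=1}^k\lambda_{u_i}(\alpha_i)\Big)\|\mat A_v\mat x\|_p^p .
\]
\end{lemma}

\begin{proof}
Fix $t\in B$ and a derivation of $t$ that contains $U$. For $\gamma\in\rel(u_1)\times\dots\times\rel(u_k)$, let $t_\gamma$ be $t$ with each part $\alpha_i$ replaced by $\gamma_i$. Exchanging the subtrees at $U$, and updating the tuples at their ancestors, gives a derivation of $t_\gamma$. So $t_\gamma\in\rel(v)$. Put $f(\gamma)=\mat a_v(t_\gamma)\mat x$.

Fix all components of $\gamma$ except $\gamma_i$, and follow the derivation from $u_i$ up to $v$. By Def.~\ref{def:compatible}, each step multiplies the row by a matrix. At a union, this matrix depends only on the edge. At a product, it also depends on the tuple at the other input, which does not involve $\gamma_i$. Hence $f(\gamma)=\mat a_{u_i}(\gamma_i)\mat y$ for a vector $\mat y$ that does not depend on $\gamma_i$. The definition of the score gives
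\[
|f(\dots,\alpha_i,\dots)|^p\le\lambda_{u_i}(\alpha_i)\sum_{\gamma_i\in\rel(u_i)}|f(\dots,\gamma_i,\dots)|^p .
\]
Applying this for $i=1,\dots,k$ in turn, we obtain
\[
|\mat a_v(t)\mat x|^p\le\Big(\prod_i\lambda_{u_i}(\alpha_i)\Big)\sum_\gamma|\mat a_v(t_\gamma)\mat x|^p .
\]
All tuples in $B$ agree on the schemas of the gates $u_i$, so any two of them differ outside these schemas. The tuples $t_\gamma$ are therefore pairwise distinct as $t$ and $\gamma$ vary. Summing over $t\in B$ proves the lemma.
\end{proof}

Taking for $U$ the children of the root of a derivation shows that
\begin{equation}\label{eq:monotone}
\lambda_v(t)\le\lambda_u(t)\quad\text{at a union},\qquad
\lambda_v(tt')\le\lambda_u(t)\,\lambda_{u'}(t')\quad\text{at a product},
\end{equation}
where $u,u'$ are inputs of $v$, $t\in\rel(u)$ and $t'\in\rel(u')$.

\section{Aggregates as Compatible Rows}\label{sec:compile}

We now translate a query into a circuit. A derivation of an answer follows one join tuple of its group, while an aggregate depends on all of them. The row at a gate must therefore carry partial aggregates for all tuples of the current relation, including those that the gate does not use.

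\begin{lemma}\label{lem:compile}
From an acyclic query with at least one answer and $N$ attribute or aggregate columns, one can construct in polynomial time a circuit with compatible rows whose root matrix is $\mat A$. It has $|\C|=O(\ell M)$, $h\le3r$, $d\le NM$ and $T=O(\ell NM)$. If there are only attribute columns, then $d=N$ and $T=O(\ell N)$.
\end{lemma}

\begin{proof}
Remove the tuples that do not contribute to the join~\cite{yannakakis}, and root a join tree at $S_1$. Let $K_i$ be the set of attributes that $S_i$ shares with its parent, with $K_1=\emptyset$. Partition $F$ into possibly empty sets $F_1,\dots,F_r$ such that $F_i$ consists of attributes of $S_i$. To keep the schemas non-empty, add to each $S_i$ and $F_i$ a fresh dummy attribute with constant value $0$.

Let $S_i$ have the children $S_{i_1},\dots,S_{i_k}$. For $s\in S_i$, $1\le j\le k$ and $y\in\pi_{K_i}(S_i)$, create the gates
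\[
P_{i,s,0}=\{s[F_i]\},\qquad
P_{i,s,j}=P_{i,s,j-1}\times U_{i_j,\,s[K_{i_j}]},\qquad
U_{i,y}=\bigcup_{s\in S_i:\ s[K_i]=y}P_{i,s,k}.
\]
Consider the join of the relations in the subtree of $S_i$, restricted to $K_i=y$. By induction, $U_{i,y}$ represents its projection onto the union of the sets $F_{i'}$ in this subtree. The root $U_{1,()}$ thus represents the answers. The circuit has size $O(\ell M)$. A derivation at the root has $r$ leaves, $r-1$ products and $r$ unions.

We define compatible rows for each column separately. Their concatenation is again compatible, with block-diagonal matrices $\mat L$.

For an attribute column, the row of $t$ at a gate is the single number $\prod_Xg_X(t[X])$, where $X$ ranges over the schema of the gate and $g_X=1$ for dummy attributes. Unions preserve this number and products multiply it.

For an aggregate column, define vectors $\mat m_{i,j}(t)$ indexed by $S_i$ and vectors $\mat m_i(t)$ indexed by $\pi_{K_i}(S_i)$:
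\begin{align*}
\mat m_{i,0}(t)[s]&=\psi_i(s)\text{ if }s[F_i]=t[F_i],\text{ and }0\text{ otherwise},\\
\mat m_{i,j}(tt')[s]&=\mat m_{i,j-1}(t)[s]\cdot\mat m_{i_j}(t')\big[s[K_{i_j}]\big],\\
\mat m_i(t)[y]&=\sum_{s\in S_i:\ s[K_i]=y}\mat m_{i,k}(t)[s].
\end{align*}
The row of $t$ at $P_{i,s,j}$ is the whole vector $\mat m_{i,j}(t)$, whatever $s$ is. The row of $t$ at $U_{i,y}$ is the whole vector $\mat m_i(t)$. The second equation is bilinear and the third is linear, so these rows are compatible. They have at most $M$ entries and can be computed in time $O(\ell M)$. Expanding the recursion shows that the only entry of $\mat m_1(t)$ is the sum of $\prod_i\psi_i$ over the join tuples that agree with $t$ on every $F_i$. This is the required aggregate.
\end{proof}

\section{Sampling with Known Scores}\label{sec:run}

In this section we assume that approximate scores are available at all gates of height less than $k$. They are given as fixed functions $c_u$ on $\rel(u)$, called \emph{caps}. A cap is \emph{valid} if
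\[
h\,\lambda_u(t)\le c_u(t)\le12h\,\lambda_u(t)\qquad\text{for all }t\in\rel(u).
\]

Alg.~\ref{alg:run} draws samples at the gates of height $k$. Each gate forms \emph{candidates} from the tuples kept at its inputs. A gate of smaller height then thins its candidates so that no tuple is kept with a probability above its cap.

\begin{algorithm}[t]
\DontPrintSemicolon
\ForEach{gate $v$ of height at most $k$, by increasing height}{
 \uIf{$v$ is a leaf}{its tuple $t$ is a candidate, with $\pi_v(t)\gets1$\;}
 \uElseIf{$v$ is a product of $u$ and $u'$}{each $tt'$ with $t$ kept at $u$ and $t'$ kept at $u'$ is a candidate, with $\pi_v(tt')\gets\kappa_u(t)\kappa_{u'}(t')$\;}
 \Else{each $t$ that is kept at the first input $u$ of $v$ with $t\in\rel(u)$ is a candidate, with $\pi_v(t)\gets\kappa_u(t)$\;}
 \If{$v$ has height less than $k$}{
  \ForEach{candidate $t$}{$\kappa_v(t)\gets\min\{\pi_v(t),c_v(t)\}$\;
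  keep $t$ independently with probability $\kappa_v(t)/\pi_v(t)$\;}}
}
\Return for each gate $v$ of height $k$ the sample $\omega_v$ that gives weight $1/\pi_v(t)$ to each candidate $t$\;
\caption{\textsc{Run}$(k)$ draws one sample at each gate of height $k$.}\label{alg:run}
\end{algorithm}

The equations in Alg.~\ref{alg:run}, read along canonical derivations, define non-random numbers $\pi_v(t)$ and $\kappa_v(t)$ for all tuples, whether or not they are generated. In the four lemmas below, the rows are compatible, the caps below height $k$ are valid, and $v$ has height $k$.

\begin{lemma}\label{lem:mean}
A tuple $t\in\rel(u)$ is a candidate at $u$ with probability $\pi_u(t)$. If $u$ has height less than $k$, the tuple is kept with probability $\kappa_u(t)$. Both numbers are at least $\min\{1,h\lambda_u(t)\}$. In particular, $\E\,\omega_v(t)=1$ whenever $\mat a_v(t)\ne\mat 0$.
\end{lemma}

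\begin{proof}
Toss in advance an independent coin for each pair $(u,\alpha)$ below height $k$. It succeeds with probability $\kappa_u(\alpha)/\pi_u(\alpha)$, read as $0$ if $\pi_u(\alpha)=0$. A tuple is kept exactly if all coins in its canonical derivation succeed. It is a candidate exactly if all coins below the root succeed. These coins are distinct, and the products of their probabilities telescope to $\kappa_u(t)$ and $\pi_u(t)$.

The lower bound follows by induction from~\eqref{eq:monotone} and $c_u\ge h\lambda_u$. At a product we use that
\[
\min\{1,h\lambda\}\cdot\min\{1,h\lambda'\}\ge\min\{1,h\lambda\lambda'\}\qquad\text{for }\lambda,\lambda'\in[0,1].
\]
This holds because the left side is one of $1$, $h\lambda$, $h\lambda'$ and $h^2\lambda\lambda'$.
\end{proof}

Two tuples whose derivations share nodes also share coins, and their weights can have exponentially large covariance. Lemma~\ref{lem:replace} shows that such tuples carry a correspondingly small part of the norm.

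\begin{lemma}\label{lem:cov}
For every $t\in\rel(v)$ and every $\mat x$,
\[
\sum_{t'\in\rel(v)}\Cov\big(\omega_v(t),\omega_v(t')\big)\,|\mat a_v(t')\mat x|^p\le2\,\|\mat A_v\mat x\|_p^p .
\]
\end{lemma}

\begin{proof}
The covariance is zero if $\pi_v(t)=0$ or $\pi_v(t')=0$, so assume that both are positive. Every non-root node of the two canonical derivations then has a positive cap, and hence a positive score.

If a node occurs in both canonical derivations, then so does the whole subtree below it. The common non-root nodes thus form disjoint subtrees, whose roots are an antichain $W$. Both tuples are candidates exactly if all coins in the union of the two derivations succeed. The product $\pi_v(t)\pi_v(t')$ counts the common coins twice. Together with Lemma~\ref{lem:mean}, this gives
\[
\E[\omega_v(t)\omega_v(t')]=\prod_{(u,\alpha)\in W}\frac1{\kappa_u(\alpha)}\le\prod_{(u,\alpha)\in W}\Big(1+\frac1{h\lambda_u(\alpha)}\Big).
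\]
Both weights have mean $1$. Expanding the product yields
\[
\Cov\big(\omega_v(t),\omega_v(t')\big)\le\sum_{\emptyset\ne U\subseteq W}\ \prod_{(u,\alpha)\in U}\frac1{h\lambda_u(\alpha)} .
\]

Multiply by $|\mat a_v(t')\mat x|^p$, sum over $t'$, and group the terms by $U$. Each $U$ is a non-empty antichain in the canonical derivation of $t$. It occurs only for tuples $t'$ that have a derivation containing $U$. By Lemma~\ref{lem:replace} the scores cancel, and $U$ contributes at most $h^{-|U|}\|\mat A_v\mat x\|_p^p$. The derivation of $t$ has at most $h$ nodes, so
\[
\sum_Uh^{-|U|}\le(1+1/h)^h-1<2.\qedhere
\]
\end{proof}

For $p=2$, we apply this bound with a different vector $\mat x$ for each $t$. This controls all directions simultaneously.

\begin{lemma}\label{lem:matrix}
The average of $m\ge8d/\eta^2$ independent copies of $\omega_v$ is an $\eta$-sample with probability at least $3/4$.
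\end{lemma}

\begin{proof}
Assume $\mat A_v\neq\mat 0$, as the claim is trivial otherwise. Let the columns of $\mat Q$ be an orthonormal basis of the column space of $\mat A_v$, and let $\mat q(t)$ be the rows of $\mat Q$. For a sample $w$, put
\[
\mat D(w)=\sum_tw(t)\,\mat q(t)^\tr\mat q(t)-\mat I .
\]
Then $w$ is an $\eta$-sample exactly if $\mat D(w)$ has spectral norm at most $\eta$. Lemma~\ref{lem:mean} gives $\E\,\mat D(\omega_v)=\mat 0$, so
\[
\E\,\|\mat D(\omega_v)\|_{\mathrm F}^2=\sum_t\sum_{t'}\Cov\big(\omega_v(t),\omega_v(t')\big)\,\big(\mat q(t')\mat q(t)^\tr\big)^2 .
\]
For fixed $t$, the vector $\mat Q\mat q(t)^\tr$ equals $\mat A_v\mat x$ for some $\mat x$ and has norm $\|\mat q(t)\|$. By Lemma~\ref{lem:cov}, the inner sum is at most $2\|\mat q(t)\|^2$. The total is thus at most $2d$. For the average $w$ of $m$ independent copies, $\E\,\|\mat D(w)\|_{\mathrm F}^2\le2d/m\le\eta^2/4$. Markov's inequality completes the proof.
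\end{proof}

\begin{lemma}\label{lem:cost}
If a cap can be evaluated in $O(T+d^2)$ operations, then \textsc{Run}$(k)$ takes an expected number of $O\big(hd\,|\C|\,(|\C|+hd(T+d^2))\big)$ operations.
\end{lemma}

\begin{proof}
The expected number of tuples kept at a gate $u$ is $\sum_t\kappa_u(t)\le\sum_tc_u(t)\le12hd$. In expectation, a product thus has at most $(12hd)^2$ candidates, and a union has at most $12hd$ per input. Each candidate costs $O(T+d^2)$ operations.

For a tuple $t$ kept at $u$, we also need the unions in which $u$ is the first input that contains $t$. Evaluate $\C$ as a Boolean circuit, where a leaf is true if its tuple is part of $t$, products are conjunctions, and unions are disjunctions. A gate with the schema of $u$ is true exactly if it contains $t$. This takes $O(|\C|)$ operations per kept tuple.
\end{proof}

\section{\Rosina: Pushing Row Sampling past Overlapping Unions}\label{sec:rosina}

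Sec.~\ref{sec:run} turns caps into samples. \Rosina{} alternates this step with its converse, one height at a time. Since it needs a good sample at every gate, we first recall how to raise the success probability (see~\cite[Sec.~2.3]{woodruff} for this idea).

\begin{lemma}\label{lem:select}
Let $\eta\le1/2$, and let $w_1,\dots,w_g$ be independent samples at a gate, each an $(\eta/4)$-sample with probability at least $3/4$. Given their Gram matrices, one can select in $O(g^2d^3)$ operations a sample that is an $\eta$-sample with probability at least $1-e^{-g/8}$.
\end{lemma}

\begin{proof}
Put $\theta=\eta/4$ and $\beta=(1+\theta)/(1-\theta)$. Call $w_i$ and $w_j$ \emph{close} if $\mat G(w_i)\preceq\beta\,\mat G(w_j)$ and $\mat G(w_j)\preceq\beta\,\mat G(w_i)$. Symmetric Gaussian elimination decides this. Select any sample that is close to more than half of all samples, or the zero sample if there is none.

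By Hoeffding's inequality, more than half of the samples are $\theta$-samples with probability at least $1-e^{-g/8}$. Any two of these are close. So a sample is selected, and it is close to a $\theta$-sample. It is an $\eta$-sample because $\beta(1+\theta)\le1+4\theta$ and $(1-\theta)/\beta\ge1-4\theta$ for $\theta\le1/8$.
\end{proof}

\begin{algorithm}[t]
\DontPrintSemicolon
$H\gets$ height of the root;\quad $g\gets\lceil8\ln(10|\C|)\rceil$\;
\For{$k=0,\dots,H$}{
 $\eta\gets1/2$ if $k<H$, and $\eta\gets\varepsilon$ otherwise\;
 execute $g$ batches of $\lceil128d/\eta^2\rceil$ calls to \textsc{Run}$(k)$, all with fresh coins\;
 \ForEach{gate $v$ of height $k$}{
  average the samples $\omega_v$ within each batch\;
  $w_v\gets$ the average selected by Lemma~\ref{lem:select}\;
  define $\hat\lambda_v(t)=\mat a_v(t)\,\mat G(w_v)^+\,\mat a_v(t)^\tr$\;
  define $c_v(t)$ as $\frac32h\hat\lambda_v(t)$ rounded up to a power of two, or as $0$ if $\hat\lambda_v(t)=0$\;
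 }
}
\Return the sample at the root\;
\caption{\Rosina{} computes an $\varepsilon$-sample with constant probability.}\label{alg:rosina}
\end{algorithm}

\textbf{The algorithm.}
Alg.~\ref{alg:rosina} has one stage per height. Stage $k$ samples the circuit afresh from the leaves, using the caps of the earlier stages. For each gate of height $k$, it stores the matrix $\mat G(w_v)^+$, from which the cap is evaluated on demand.

In the next theorem, rounding to a power of two and tossing a coin count as one operation each. The notation $\widetilde O$ hides factors polynomial in $\log|\C|$ and $\log(1/\delta)$.

\begin{theorem}\label{thm:main}
Let $\C$ be a circuit with compatible rows, and let $0<\delta<1/2$. With probability at least $1-\delta$, an $\varepsilon$-sample at the root can be computed in
\[
\widetilde O\Big((h+\varepsilon^{-2})\,hd^2\,|\C|\,\big(|\C|+hd(T+d^2)\big)\Big)
\]
operations. If the rows are rational and computable in polynomial time, then the computation is exact and takes time polynomial in the input size, $1/\varepsilon$ and $\log(1/\delta)$ in the bit model.
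\end{theorem}

\begin{proof}
Call stage $k$ \emph{successful} if $w_v$ is an $\eta$-sample for every gate $v$ of height $k$. In that case $\mat G(w_v)$ and $\mat A_v^\tr\mat A_v$ have the same row space. The number $\hat\lambda_v(t)$ is then the least $\lambda$ with $|\mat a_v(t)\mat x|^2\le\lambda\,\mat x^\tr\mat G(w_v)\mat x$ for all $\mat x$. Since $\eta\le1/2$,
\begin{equation}\label{eq:hat}
\tfrac23\lambda_v(t)\le\hat\lambda_v(t)\le2\lambda_v(t).
\end{equation}
Hence $h\lambda_v\le c_v\le6h\lambda_v$, and the new caps are valid.

Condition on any outcome of the stages before $k$ in which they are all successful. The caps are then fixed and valid, and stage $k$ uses fresh coins. By Lemma~\ref{lem:matrix}, each batch gives an $(\eta/4)$-sample at $v$ with probability at least $3/4$. By Lemma~\ref{lem:select}, the selection at $v$ fails with probability at most $1/(10|\C|)$. So all stages are successful with probability at least $9/10$.

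There are $O((h+\varepsilon^{-2})dg)$ calls to \textsc{Run}. Count the operations up to and including the first unsuccessful stage, if there is one. By Lemma~\ref{lem:cost}, their expected number is within the stated bound, which also covers the Gram matrices, selections and pseudoinverses. We stop the algorithm after ten times this bound. By Markov's inequality, it still returns an $\varepsilon$-sample with probability at least $4/5$. To reach $1-\delta$, run it $\lceil8\ln(1/\delta)\rceil$ times with accuracy $\varepsilon/4$ and apply Lemma~\ref{lem:select} once more.

It remains to bound the lengths of the numbers. All non-zero values $\pi_v(t)$ and $\kappa_v(t)$ are powers of two, so fair bits suffice for the coins. A gate represents at most $2^{|\C|}$ tuples, and the entries of the rows have polynomial length. Testing the definition of the score with a coordinate vector shows that every non-zero score is at least $2^{-\poly}$. While the stages are successful, Lemma~\ref{lem:mean} thus implies that the weights $1/\pi_v(t)$ of non-zero rows have polynomial length. Candidates with a zero row can be dropped. All other numbers arise from rows and weights by sums of polynomially many terms and by Gaussian elimination. A polynomial limit on the number of bit operations therefore does not affect the successful executions.
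\end{proof}

\textbf{Post-processing.}
Given an $\varepsilon$-sample $w$ at the root, form the matrix with the rows $\sqrt{w(t)}\,\mat a(t)$ and triangularize it by Givens rotations. This takes $O(N^2)$ operations per row and is the only step that needs square roots. The result satisfies $\mat R^\tr\mat R=\mat G(w)$, so it is an $\varepsilon$-factor of $\mat A$. In the bit model, we regard $\mat R$ as given by the rational matrix $\mat R^\tr\mat R$.

\begin{theorem}\label{thm:query}
Let $\mat A$ be defined by an acyclic query with $N$ attribute or aggregate columns. With probability at least $1-\delta$, an $\varepsilon$-factor of $\mat A$ can be computed in time polynomial in $\ell$, $M$, $N$, the length of the input numbers, $1/\varepsilon$ and $\log(1/\delta)$.

If there are only attribute columns, then $\widetilde O(M^2/\varepsilon^2)\cdot\poly(\ell,N)$ operations suffice. In this case the rows may also be the answers to a union of acyclic queries with the same output attributes and unrelated join trees, where $\ell$ and $M$ are totals over the queries.
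\end{theorem}

\begin{proof}
For one query, combine Lemma~\ref{lem:compile} with Theorem~\ref{thm:main} and post-process. If there are no answers, return $\mat R=\mat 0$. For a union, drop the queries without answers and apply Lemma~\ref{lem:compile} to the others. If several remain, multiply each root by a leaf that sets the dummy attributes of the other queries to $0$. The schemas now agree, and one more union represents the answers. The rows for attribute columns are defined as before and remain compatible.
\end{proof}

With aggregate columns, the same bound gives $\widetilde O(M^6/\varepsilon^2)\cdot\poly(\ell,N)$ operations.

\section{From $\mat R$ to $\mat Q$, SVD, PCA and Other Norms}\label{sec:beyond}

In the first two subsections, $\mat R$ is an $\varepsilon$-factor of $\mat A$.

\subsection{The Matrix $\mat Q$ and Least Squares}

By~\eqref{eq:goal}, $\mat R$ and $\mat A$ have the same null space and the same rank. If this rank is $N$, put $\mat Q=\mat A\mat R^{-1}$. Then $\mat A=\mat Q\mat R$ holds exactly, and
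\[
(1+\varepsilon)^{-1}\mat I\preceq\mat Q^\tr\mat Q\preceq(1-\varepsilon)^{-1}\mat I .
\]
The row of $\mat Q$ for a given answer is obtained from its row in $\mat A$ by one triangular solve.

If $\hat{\mat x}$ minimizes $\|\mat R\mat x\|^2$ over some set, then $\|\mat A\hat{\mat x}\|^2$ is at most $\frac{1+\varepsilon}{1-\varepsilon}$ times the infimum of $\|\mat A\mat x\|^2$ over this set. Fixing the coefficient of the label column to $-1$ gives least squares regression, with or without constraints.

\subsection{Singular Values and Principal Components}

The Courant--Fischer theorem and~\eqref{eq:goal} show that the singular values satisfy
\[
(1-\varepsilon)\,\sigma_i(\mat A)^2\le\sigma_i(\mat R)^2\le(1+\varepsilon)\,\sigma_i(\mat A)^2\qquad\text{for all }i.
\]
Let $\mat P$ and $\mat P^*$ project onto the top $k$ right singular vectors of $\mat R$ and of $\mat A$, respectively. In both the spectral and the Frobenius norm,
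\[
(1-\varepsilon)\|\mat A(\mat I-\mat P)\|^2\le\|\mat R(\mat I-\mat P)\|^2\le\|\mat R(\mat I-\mat P^*)\|^2\le(1+\varepsilon)\|\mat A(\mat I-\mat P^*)\|^2 .
\]
So the principal components of $\mat R$ reconstruct $\mat A$ almost optimally, for all $k$ at once.

The data can also be centred, although the column means are hard to compute. Put the constant column first and minimize each term of~\eqref{eq:goal} over the first coordinate of $\mat x$. This shows that $\mat R$ without its first row and column is an $\varepsilon$-factor of the remaining columns of $\mat A$ after centring.

\subsection{Other Norms}\label{sec:lp}

The covariance bound holds for every $p\ge1$. This extends the algorithm to other losses, such as least absolute deviations.

\begin{theorem}\label{thm:lp}
Fix an integer $p\ge1$. Let $\C$ be a circuit with compatible rows that are rational and computable in polynomial time. With probability at least $3/4$, a sample at the root that satisfies~\eqref{eq:sample} for this $p$ can be computed in time polynomial in the input size and $1/\varepsilon$.
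\end{theorem}

\begin{proof}
We keep the stages of Alg.~\ref{alg:rosina} and replace the three steps that use $p=2$.

\emph{The sum of the scores.} Let $V$ be the column space of $\mat A_v$ with the $\ell_p$ norm. By Auerbach's lemma, $V$ has a basis of unit vectors $f_j$ in which every unit vector $f$ has coefficients in $[-1,1]$. So
\begin{equation}\label{eq:auerbach}
|f(t)|^p\le d^{p-1}\sum_j|f_j(t)|^p ,
\end{equation}
and the scores sum to at most $d^p$. As in Lemma~\ref{lem:cost}, a call to \textsc{Run} generates polynomially many tuples in expectation.

\emph{From caps to samples.} Let $w$ be the average of $b^3$ independent copies $\omega^i$ of $\omega_v$. For $f\in V$, put $Z_i(f)=\sum_t\omega^i(t)|f(t)|^p$. If $f$ is a unit vector, Lemmas~\ref{lem:mean} and~\ref{lem:cov} give $\E Z_i(f)=1$ and $\E Z_i(f)^2\le3$. By~\eqref{eq:auerbach}, the variable $W_i=d^{p-1}\sum_jZ_i(f_j)$ bounds $Z_i(f)$ for all unit vectors $f$, and $\E W_i^2\le3d^{2p}$. So some $W_i$ exceeds $b^2$ with probability at most $3d^{2p}/b$.

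For a fixed unit vector $f$, the variables $\min\{Z_i(f),b^2\}$ have mean in $[1-3/b^2,1]$ and variance at most $3$. By Bernstein's inequality, their average deviates from this mean by more than $\theta\le1/4$ with probability at most $2e^{-b\theta^2/7}$. The unit sphere of $V$ has a $\theta$-net with at most $(3/\theta)^d$ points. Choose $b$ polynomial in $d^p$, $1/\theta$ and $|\C|$. With probability at least $1-1/(10|\C|)$, no truncation occurs and the seminorm
\[
\nu(f)=\Big(\sum_tw(t)|f(t)|^p\Big)^{1/p}
\]
lies in $[1-2\theta,1+2\theta]$ on the net. Its maximum $\mu$ on the sphere then satisfies $\mu\le1+2\theta+\theta\mu$, and its minimum is at least $1-2\theta-\theta\mu$. Thus $w$ is an $\eta$-sample if $\theta$ is a small constant multiple of $\eta/p$. No selection step is needed.

\emph{From samples to caps.} For a non-zero row, define $\hat\lambda_v(t)$ by
\[
1/\hat\lambda_v(t)=\min\Big\{\sum_{t'}w(t')\,|\mat a_v(t')\mat x|^p:\ \mat a_v(t)\mat x=1\Big\}.
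\]
If $w$ is a $1/2$-sample, then~\eqref{eq:hat} holds. This is a convex program over an explicit matrix, and $\mat x$ may be restricted to the row space of that matrix. The ellipsoid method~\cite{gls} finds a number in $[\hat\lambda_v(t),2\hat\lambda_v(t)]$ in deterministic polynomial time. Multiplying by $\frac32h$ and rounding up to a power of two gives a valid cap. Zero rows get cap $0$.

The induction over the stages, the time limit and the bound on the lengths of numbers are as in Theorem~\ref{thm:main}.
\end{proof}

The circuit need not come from a join tree. A \emph{weighted automaton} consists of rational vectors $\mat y,\mat z$ and a square rational matrix $\mat B_a$ for each letter $a$. It computes $f(a_1\cdots a_n)=\mat y^\tr\mat B_{a_1}\cdots\mat B_{a_n}\mat z$.

\begin{corollary}\label{cor:cfg}
Fix an integer $p\ge1$. Given a context-free grammar, a weighted automaton for $f$, and $n\geq1$ in unary, the sum of $|f(w)|^p$ over the distinct generated words $w$ of length $n$ has a fully polynomial randomized approximation scheme.
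\end{corollary}

\begin{proof}
Put the grammar in Chomsky normal form and use one attribute per position. For each nonterminal and each interval on which it derives a word, create a union over its rules and split points. Its inputs are leaves or products of two such unions. Let the row of a subword list the entries of the product of its matrices $\mat B_a$. Matrix multiplication is bilinear, so these rows are compatible. At the root, $f(w)=\mat a(w)\mat x$ for a fixed vector $\mat x$. Apply Theorem~\ref{thm:lp}.
\end{proof}

For example, let $f$ be one minus the number of accepting runs of an unambiguous finite automaton. The corollary then approximately counts the words that the grammar generates and the automaton rejects.

\section{Limits}\label{sec:limits}

The lower bounds in this section hold for \emph{star queries}, whose relations share one attribute and no other. The query is part of the input, and algorithms may err with probability $1/4$.

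The \emph{orthogonal vectors hypothesis} concerns two lists of $m$ vectors in $\{0,1\}^D$. It states that for no $\gamma>0$ can a randomized algorithm decide in time $m^{2-\gamma}\poly(D)$ whether some vector of the first list is orthogonal to some vector of the second. It follows from the randomized strong exponential time hypothesis~\cite{williams}.

\begin{theorem}\label{thm:limits}
The following statements hold for star queries.
\begin{enumerate}
\item For two attribute columns with entries $\pm1$, computing $\mat A^\tr\mat A$ exactly is \#P-hard, and deciding whether its off-diagonal entry is zero is coNP-hard.
\item Fix one of \texttt{MIN}, \texttt{MAX}, \texttt{AVG} and \texttt{COUNT DISTINCT}. For the constant column and one column with this aggregate, no polynomial-time algorithm computes a $1/2$-factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\item For the constant column and \texttt{COUNT(*)}, no algorithm computes a $1/2$-factor in time $M^{2-\gamma}\poly(\ell)$ with $\gamma>0$ unless the orthogonal vectors hypothesis fails.
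\end{enumerate}
\end{theorem}

\begin{proof}
A list of consistent conjunctions of literals over $X_1,\dots,X_n$, called \emph{terms}, defines relations $S_i(Y,X_i)$. The relation $S_i$ contains $(y,b)$ if term $y$ permits $X_i=b$. The join then consists of the pairs of a term and an assignment that satisfies it.

For the first two statements, let $\varphi$ be a DNF formula in $n\ge2$ variables, and let $\#\varphi$ be its number of models. Computing $\#\varphi$ is \#P-hard, and deciding whether $\varphi$ is a tautology is coNP-hard. Take the terms of $\varphi$ and one extra term that is always true. Add a relation $S_0(Y,V)$ with $V=1$ for the extra term and $V=0$ for the others.

(1) Let the output attributes be $X_1,\dots,X_n,V$, and let the columns be $1$ and $2V-1$. There are $2^n$ answers with $V=1$ and $\#\varphi$ answers with $V=0$. The off-diagonal entry is $2^n-\#\varphi$.

(2) Let the output attributes be $X_1,\dots,X_n$. Every assignment $t$ is an answer. Its group has $\texttt{MIN}(V)=1-\varphi(t)$ and $\texttt{COUNT}(\texttt{DISTINCT }V)=1+\varphi(t)$. If $S_0$ stores $-V$ instead, its maximum is $\varphi(t)-1$. In each case there is a fixed vector $\mat x$ such that $\mat A\mat x=\mat 0$ exactly if $\varphi$ is a tautology. A $1/2$-factor decides this.

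For \texttt{AVG}, add $n$ relations $S'_i(Y,W_i)$ with one tuple for the extra term and two tuples for each other term. If $t$ satisfies $k$ terms of $\varphi$, its group has $\texttt{AVG}(V)=1/(1+k2^n)$. The squared norm of this column is at most $2^{-n}$ if $\varphi$ is a tautology, and at least $1$ otherwise. A $1/2$-factor separates these cases.

(3) Use the variables $X_1,\dots,X_D$ and two further blocks of $\lceil\log_2m\rceil$ variables. The term for a vector $u$ of the first list sets $X_i=1$ wherever $u_i=1$, and fixes the first block to the index of $u$. The term for a vector $u'$ of the second list sets $X_i=0$ wherever $u'_i=1$, and fixes the second block to the index of $u'$. All these variables are output attributes.

An answer satisfies at least one term, and at most one from each list. The terms for $u$ and $u'$ have a common model exactly if $u$ and $u'$ are orthogonal. So the two columns differ exactly if an orthogonal pair exists, and a $1/2$-factor decides this. The claim follows since $\ell=O(D+\log m)$ and $M=O(m\ell)$.
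\end{proof}

\section{Related Work}\label{sec:related}

This article connects linear algebra over databases with approximate counting. We know of no earlier algorithm that achieves~\eqref{eq:goal} over the distinct answers to acyclic queries in time polynomial in both query and data.

\textbf{Linear algebra over joins.}
\Figaro~\cite{figaro} computes the exact factor for acyclic joins without projection, and Draghici, He and Olteanu~\cite{dho} analyze its numerical stability. Jayaram, Samadian, Woodruff and Ye~\cite{jswy} give subspace embeddings for joins of two tables and sketches for ridge regression over general joins. In these settings $\mat A^\tr\mat A$ consists of sum-product aggregates~\cite{faq}, which take polynomial time on acyclic joins, and the aim is speed or accuracy. In our setting this matrix is \#P-hard to compute. Our circuits are the factorized representations of Olteanu and Z\'avodn\'y~\cite{oz} without a disjointness requirement, or equivalently smooth DNNF circuits~\cite{darwiche}.

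\textbf{Approximate counting.}
Assigning each element of a union to the first set that contains it goes back to Karp, Luby and Madras~\cite{klm}. Arenas, Croquevielle, Jayaram and Riveros~\cite{acjr} approximately count and sample the answers to queries of bounded hypertree width. Meel and de Colnet~\cite{mdc} do so for context-free grammars and DNNF circuits, and theirs is the closest work to ours. From it we take the bottom-up thinning along canonical derivations, the expansion of the variance over antichains, and the idea of exchanging subtrees. Lemma~\ref{lem:replace} reduces to their counting lemma when all rows equal $1$. The new elements are the tuple-dependent probabilities, the bound for signed rows, its use in all directions at once, and the treatment of aggregates.

Recent papers simplify or accelerate the counting algorithm~\cite{simple,faster,practical}. We claim no improvement for plain counting. Sun and Meel~\cite{sm} approximate the probability that a hidden Markov model satisfies a constraint given by a nondeterministic automaton. Their weights are non-negative.

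\textbf{Row sampling.}
Leverage score sampling for regression is due to Drineas, Mahoney and Muthukrishnan~\cite{dmm}. Cohen et al.~\cite{clmmps} refine scores iteratively from samples. For general $p$, our scores are the sensitivities of Langberg and Schulman~\cite{ls}, and bounding them through a well-conditioned basis follows Dasgupta et al.~\cite{ddhkm}. The product inequality in~\eqref{eq:monotone} is known for Khatri--Rao products~\cite{spals}. Bhattacharyya, Cormode, Fu and Meel~\cite{bcfm} approximate the total variation distance between weighted tree automata on a common tree by reducing weighted sets of feature vectors. Their sums involve cancellation as well, but they range over all leaf labelings, so no duplicates need to be eliminated.

\textbf{Lower bounds.}
Pichler and Skritek~\cite{ps} proved that projection makes counting \#P-hard for acyclic queries. The last statement of Theorem~\ref{thm:limits} is in essence a lower bound for testing unambiguity. Drabik et al.~\cite{ambiguity} prove such bounds for finite automata.

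\section{Conclusion}

\Rosina{} approximates the triangular factor, and with it the singular values and principal components, of matrices whose rows are \#P-hard to count. For acyclic queries it supports arbitrary projections together with \texttt{SUM} and \texttt{COUNT} aggregates, while \texttt{MIN}, \texttt{MAX}, \texttt{AVG} and \texttt{COUNT DISTINCT} are intractable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The analysis uses exact arithmetic, and the algorithm has not been implemented. The best dependence on the database size remains open: with aggregate columns, our upper bound has exponent six and our conditional lower bound has exponent two.

\end{document}
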